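# A complexity barrier for deep least-squares methods: the obstacle problem for elliptic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep first-order system least-squares (FOSLS) methods solve the obstacle problem by minimizing a coercive loss, and have been proposed for high dimensions. We show that, for elliptic systems, this structure does not remove the curse of dimensionality. We consider symmetric coercive second-order systems on the unit cube of $\mathbb R^d$. Lower-order couplings are allowed, and the number of components and the ellipticity ratio may grow polynomially with $d$. Even for constant coefficients, a constant load and the zero obstacle, approximating the mean of the solution is PSPACE-complete. Networks of polynomial size, with any depth and at most exponential weights, approximate all these solutions in $L^2$ if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. For variable loads we prove, unconditionally, that a randomized algorithm needs $2^d$ evaluations of the load to approximate the mean, while polynomially many suffice without the obstacle. The conditional bound on network size extends to two-component systems and to scalar fourth-order problems, with variable coefficients and at inverse polynomial accuracy. The scalar second-order problem is not covered.

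## 1. Introduction

Variational inequalities describe elastic bodies that may touch a support but cannot cross it [18]. The simplest model is a membrane above an obstacle. Elastic solids lead to systems, and plates lead to fourth-order equations. In each case, the solution minimizes a strictly convex quadratic energy over a convex set. Führer [9] recast the membrane problem as a first-order system least-squares (FOSLS) problem for the displacement, the flux and the Lagrange multiplier, with a functional that bounds the error from above.

Neural networks offer a way to use such formulations in dimensions where meshes are out of reach. Acosta, Belén, Bersetche and Borthagaray [2] minimize Führer's functional over networks that satisfy the constraints exactly. They prove convergence without rates and report experiments up to dimension 20. Their analysis rests on the coercivity and continuity of the functional and on universal approximation, none of which is special to membranes. It leaves open the question behind the method: does this variational structure keep the network size and the number of collocation points polynomial in the dimension?

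This paper gives a negative answer for systems, which is conditional for the network size and unconditional for the number of points. We work on $(0,1)^d$ with the zero obstacle, $m$ components, and a bound $\kappa$ on the ellipticity ratio and the load. The energy may contain lower-order terms. In all our hard instances, $m$ and $\kappa$ are polynomially bounded in $d$.

- **Universality.** The truth table of any quantified Boolean formula is, up to a small $L^2$ error, the solution of an obstacle problem with *constant* coefficients and *constant* load. Without the obstacle, the same data produce a solution close to zero (Theorem 3.1). Approximating the mean of the solution is PSPACE-complete (Corollary 4.1).
- **Network size.** For constant data, networks of polynomial size and at most exponential weights suffice if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Theorem 4.2). If this inclusion fails, there are data for which such networks cannot bring the FOSLS loss below $1/9$ (Corollary 4.2). The equivalence shows that the complexity assumption cannot be removed without proving it.
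- **Collocation points.** For smooth variable loads, every randomized algorithm needs $2^d$ evaluations of the load to approximate the mean of the solution. Without the obstacle, $O(\kappa^2)$ evaluations suffice (Theorem 4.3).
- **Few components.** With smooth coefficients that depend on two variables, the conditional size bound holds, at inverse polynomial accuracy, for $m=2$ and for a scalar plate problem (Theorem 5.1).

We make no claim about the scalar second-order problem treated in [2], nor about ellipticity ratios that stay bounded as $d\to\infty$.

The proofs encode the sum-check protocol as a first-order system with sign constraints. The difficulty is conditioning: a linear program with exponentially many unknowns usually has exponentially concentrated multipliers, and then a small least-squares residual carries no information. Here the honest prover supplies multipliers that are indicator functions. A polynomially small residual therefore determines the answer.

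### 1.1. Related work

Besides [2], recent neural methods for obstacle problems include the residual iteration of [14] and the certified parabolic scheme of [7]. Polynomial bounds on network size are known for Black–Scholes equations [12], for semilinear heat equations [15] and for optimal stopping in discrete time [11]. Reference [5] solves optimal stopping problems by simulation at an essentially dimension-free cost for each fixed accuracy. For linear elliptic equations [6], and for a class of uniformly convex scalar energies [20], preconditioned gradient descent yields bounds that are polynomial in $d$ when the accuracy and the ellipticity constants are fixed.

The negative results we know are of a different kind. Reference [22] exhibits variational problems that are out of reach for one hidden layer. Reference [8] proves conditional hardness of numerical tasks whose *input* is a network. Poisson's equation is $\#\mathrm P$-hard at exponentially small accuracy [17], and succinct linear systems with polynomial condition number are hard for quantum polynomial time [13]. We know of no earlier size bound for an obstacle problem that applies to networks of every depth.

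Several ingredients are borrowed. The sum-check protocol is due to Lund, Fortnow, Karloff and Nisan [19] and Shamir [23], and we use Shen's degree reduction [24]. Viewing such protocols as games against a random opponent goes back to Papadimitriou [21], and describing the value of such a game by linear inequalities is classical. The algebraic step in Theorem 4.3 comes from [16], see also [1]. Our contribution is the polynomially conditioned realization of these objects as elliptic variational inequalities, and its consequences.

### 1.2. Organization of the paper

Section 2 states the problem and its least-squares formulation. Section 3 constructs the hard instances. Section 4 proves the lower bounds and the matching upper bound. Section 5 treats two-component systems and plates.

## 2. Variational formulation and first-order reformulation

Let $\Omega=(0,1)^d$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $|\cdot|$ for the Euclidean or operator norm. For $v\colon\Omega\to\mathbb R^m$, set $Dv=(v,\partial_1v,\dots,\partial_dv)$. The data are a symmetric matrix $A$ of order $m(d+1)$ and a load $f\colon\Omega\to\mathbb R^m$, with
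$$
\mathrm{Id}\le A\le\kappa\,\mathrm{Id},\qquad |f|\le\kappa. \tag{2.1}
$$
The matrix $A$ is constant except in Section 5. We speak of *constant data* if $f$ is constant as well. The obstacle problem is
$$
u_0=\arg\min_{v\in K}I(v),\qquad I(v)=\tfrac12(ADv,Dv)-(f,v),\qquad K=\{v\in H^1_0(\Omega;\mathbb R^m):v\ge0\}, \tag{2.2}
$$
with the inequality understood componentwise. We denote by $u_{0,1}$ the first component of $u_0$, and by $\tilde u_0$ the minimizer of $I$ over all of $H^1_0(\Omega;\mathbb R^m)$.

**Lemma 2.1 (stability).** *We have $\|Du_0\|\le\|f\|$, and $I(v)-I(u_0)\ge\frac12\|D(v-u_0)\|^2$ for $v\in K$. If $u_0'$ is the solution for data $A',f'$, then*
$$
\|D(u_0-u_0')\|\le\|f-f'\|+|A-A'|\,\|f'\|.
$$

*Proof.* The solution satisfies $(ADu_0,D(v-u_0))\ge(f,v-u_0)$ for all $v\in K$. Taking $v=0$ gives the first claim, and expanding $I$ at $u_0$ gives the second. For $w=u_0-u_0'$, the two variational inequalities yield
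$$
(ADw,Dw)\le(f-f',w)+((A'-A)Du_0',Dw),
$$
which gives the third. ∎

Define $D^*\phi\in H^{-1}$ by $\langle D^*\phi,w\rangle=(\phi,Dw)$. The flux and the multiplier are $\phi_0=ADu_0$ and $\lambda_0=D^*\phi_0-f$. Since $K$ is a cone, $\lambda_0\ge0$ and $\langle\lambda_0,u_0\rangle=0$.

A triple $(v,\phi,\lambda)\in K\times L^2\times H^{-1}$ is *admissible* if $\lambda\ge0$ and $D^*\phi-\lambda\in L^2$. The analogue of the functional in [2, 9] is
$$
\mathcal J(v,\phi,\lambda)=\|D^*\phi-\lambda-f\|^2+\|A^{1/2}Dv-A^{-1/2}\phi\|^2+\langle\lambda,v\rangle .
$$
It vanishes at $(u_0,\phi_0,\lambda_0)$. Führer's argument shows that it controls the error with an absolute constant.

**Proposition 2.1 (coercivity).** *Every admissible triple satisfies $\mathcal J(v,\phi,\lambda)\ge\frac12\|D(v-u_0)\|^2$.*

*Proof.* Put $w=v-u_0$, $X=A^{1/2}Dw$, $Y=A^{-1/2}(\phi-\phi_0)$ and $r=D^*\phi-\lambda-f$. The sign conditions give
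$$
\langle\lambda,v\rangle\ge\langle\lambda-\lambda_0,w\rangle=(X,Y)-(r,w).
$$
Hence
$$
\mathcal J\ge\|r\|^2+\|X-Y\|^2+(X,Y)-\|r\|\|w\|\ge\tfrac34\|X\|^2-\tfrac14\|w\|^2 .
$$
The claim follows from $\|w\|\le\|Dw\|\le\|X\|$. ∎

## 3. Description of the construction

### 3.1. Sum-check chains

Let $q$ be an odd prime and $\mathbb F=\{0,\dots,q-1\}$ the field with $q$ elements. Let $\Pi$ be the set of univariate polynomials over $\mathbb F$ of degree at most two.

**Definition 3.1 (chain).** Let $X=X_1\times\dots\times X_d$, where each $X_j$ is $\{0,1\}$ or $\mathbb F$. A *chain of length* $\ell$ is a sequence of functions $P_0,\dots,P_\ell\colon X\to\mathbb F$, with $P_\ell$ taking values in $\{0,1\}$, together with the following data for $1\le k\le\ell$:

- an index $i_k$ with $X_{i_k}=\mathbb F$;
- a set $S_k\ni i_k$ of at most four indices;
- a *rule* $\Gamma_k\colon X_{S_k}\times\Pi\to\mathbb F$, where $X_{S_k}=\prod_{j\in S_k}X_j$.

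For $t\in X$, let $\pi_k^t$ be $P_{k-1}$ viewed as a function of its $i_k$-th argument, with the other arguments frozen at $t$. We require
$$
\pi_k^t\in\Pi,\qquad P_k(t)=\Gamma_k(t_{S_k},\pi_k^t).
$$

Note that $\pi_k^t$ does not depend on $t_{i_k}$, and that $\pi_k^t(t_{i_k})=P_{k-1}(t)$.

By a *formula* we mean a quantified Boolean formula $\Phi$ in prenex form, with at least one quantifier and a 3-CNF matrix. Its length is $|\Phi|$. The next lemma is Shen's arithmetization [24].

**Lemma 3.1 (arithmetization).** *Let $\Phi$ have $d$ variables, of which the first $n\ge0$ are free. For every $q$ there is a chain with $P_0\equiv1$, with $X_j=\{0,1\}$ for $j\le n$, and with $P_\ell(t)=\Phi(t_1,\dots,t_n)$. Its length $\ell\le(d+1)|\Phi|$ does not depend on $q$, and its rules are computable in time polynomial in $|\Phi|$ and $q$.*

*Proof.* Take $X_j=\mathbb F$ for $j>n$. We use three kinds of steps.

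1. *Clause.* Let $C=1-\prod(1-l)$, where $l$ runs over the literals $t_j$ or $1-t_j$ of a clause, whose variables we may assume distinct. Take $i_k=d$ and the rule $C\,\pi(t_d)$.
2. *Quantifier in $t_i$.* Take $i_k=i$. The rule is $\pi(0)\pi(1)$ for $\forall$, and $1-(1-\pi(0))(1-\pi(1))$ for $\exists$.
3. *Linearization in $t_i$.* Take $i_k=i$ and the rule $(1-t_i)\pi(0)+t_i\pi(1)$.

Process all the clauses, and then the quantifiers from the innermost outwards. After each of these steps, linearize in every $t_i$ with $i>n$.

Clause and quantifier steps act on functions that are multilinear in these variables, so individual degrees never exceed two. Linearization preserves the values at Boolean points. The last function is independent of the quantified variables, and therefore equals the truth value of $\Phi$. ∎

### 3.2. A first-order system with sign constraints

Fix a chain with $\delta:=2\ell/q\le1$. In the rest of this section, *polynomial* means bounded by a fixed polynomial in $d,\ell,q$, independently of the chain.

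Put $q_j=|X_j|$, $t_j(x)=\lfloor q_jx_j\rfloor$ and $c_{j,a}=(a+\frac12)/q_j$. The level sets of $t(x)=(t_1(x),\dots,t_d(x))$ are called *cells*. We regard $P_k$ and $\pi_k^t$ as functions on $\Omega$ through $t=t(x)$, and set $\chi=P_\ell$.

The system has nonnegative unknowns $E,V,W$ and signed unknowns $\tau,\zeta,\sigma,\psi$. The first group of equations lets the solution recover its own position from the boundary condition. For $1\le j\le d$ and $a\in X_j$,
$$
\sum_{a'\in X_j}E_{j,a'}=1,\qquad E_{j,a}-\partial_j\tau_{j,a}=\frac1{q_j},\qquad \tau_{j,a}-\partial_j\zeta_{j,a}=\frac{\frac12-c_{j,a}}{q_j}. \tag{3.1}
$$
The second group describes the protocol. For $1\le k\le\ell$, $\pi\in\Pi$ and $y\in X_{S_k}$,
$$
\psi_{k,\pi}-\partial_{i_k}\sigma_{k,\pi}=0, \tag{3.2}
$$
$$
V_{k,\Gamma_k(y,\pi)}-V_{k-1,\pi(y_{i_k})}+\psi_{k,\pi}+2\sum_{j\in S_k}(1-E_{j,y_j})-W_{k,\pi,y}=0. \tag{3.3}
$$
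The initial and final conditions are
$$
V_{0,a}=\mathbf 1_{\{P_0=a\}}\quad(a\in\mathbb F),\qquad V_{\ell,0}+V_{\ell,1}=1+\delta. \tag{3.4}
$$
One may think of $V_{k,a}$ as an upper bound for the probability that a prover can defend the claim $P_k=a$.

Write every signed unknown as a difference of two nonnegative ones. Collect all unknowns in a vector $z\in\mathbb R^m$ whose first entry is $z_1=V_{\ell,1}$. The system becomes
$$
Bz=b,\qquad z\ge0,
$$
where $B=B_0+B_1$, with $B_0$ a constant matrix and $B_1$ a homogeneous first-order operator with constant coefficients. We record three properties.

- **(P1)** The numbers of unknowns and equations are polynomial. The coefficients of $B$ and the entries of $b$ are bounded by an absolute constant.
- **(P2)** The only entries of $b$ that can be nonconstant are the $\mathbf 1_{\{P_0=a\}}$. They occur in equations without derivatives.
- **(P3)** Each unknown is differentiated in at most one equation.

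**Lemma 3.2 (exact solutions).** *There are functions $z^*$ and $z^\circ$, with entries bounded by $12$, such that $z^*\ge0$, $z^*_1\le1$ and $z^\circ_1=0$. After these functions and $b$ are extended by zero, both solve $Bz=b$ in the sense of distributions on $\mathbb R^d$.*

*Proof.* Set $E_{j,a}=\mathbf 1_{\{t_j=a\}}$. Define $\tau_{j,a}$ and $\zeta_{j,a}$ by integrating (3.1) from $x_j=0$. Then $\tau_{j,a}$ vanishes at $x_j=1$. So does $\zeta_{j,a}$, because
$$
\int_0^1\tau_{j,a}\,dx_j=\int_0^1(\tfrac12-x_j)\,\partial_j\tau_{j,a}\,dx_j=\frac{\frac12-c_{j,a}}{q_j}.
$$

Let $V_{k,a}=1$ where $P_k=a$, and $V_{k,a}=2k/q$ elsewhere. This satisfies (3.4).

Given $k$ and $\pi$, write $i=i_k$ and $G(x)=V_{k-1,\pi(t_i(x))}(x)$, and let $\bar G$ be the mean of $G$ over $x_i$. Set
$$
\psi_{k,\pi}=G-\bar G,\qquad \sigma_{k,\pi}=\int_0^{x_i}\psi_{k,\pi}.
$$
Thus $\sigma_{k,\pi}$ vanishes at $x_i=0$ and $x_i=1$. Define $W_{k,\pi,y}$ by (3.3). We check that it is nonnegative.

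If $y\ne t_{S_k}(x)$, the first three terms of (3.3) add up to at least $-2$, and the fourth is at least $2$. If $y=t_{S_k}(x)$, then $W_{k,\pi,y}=V_{k,\Gamma_k(y,\pi)}-\bar G$, and there are two cases.

- If $\pi=\pi_k^t$, then $V_{k,\Gamma_k(y,\pi)}=1\ge\bar G$.
- If $\pi\ne\pi_k^t$, these polynomials agree at no more than two points. Hence $\bar G\le 2/q+2(k-1)/q\le V_{k,\Gamma_k(y,\pi)}$.

Splitting the signed unknowns into positive and negative parts gives $z^*$. Each differentiated function vanishes on the two faces normal to its direction of differentiation, so the equations survive extension by zero.

To obtain $z^\circ$, replace $(V_{\ell,0},V_{\ell,1})$ by $(1+\delta,0)$ and redefine $W_{\ell,\pi,y}$ by (3.3). ∎

Fix a smooth probability density supported in $[-1,1]$. Let $\varrho_h$ be the corresponding product mollifier, supported in $[-h,h]^d$. Let
$$
\Psi_h(x)=x^c+\frac{x-x^c}{1-4h},
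$$
where $x^c$ is the center of $\Omega$.

**Lemma 3.3 (smoothing).** *Let $z\in\{z^*,z^\circ\}$ and $0<h\le1/8$. The smooth function $z^h=\varrho_h*(z\circ\Psi_h)$ is supported in $[h,1-h]^d$ and satisfies*
$$
\|Bz^h-b\|\le C\sqrt h,\qquad \|\partial^\alpha z^h\|_{L^\infty}\le Ch^{-|\alpha|}\quad(|\alpha|\le3),
$$
*with $C$ polynomial.*

*Proof.* Only the first estimate requires an argument. Since $B_1z=b-B_0z$,
$$
B(z\circ\Psi_h)=b\circ\Psi_h+\frac{4h}{1-4h}\,(b-B_0z)\circ\Psi_h .
$$
The last term is at most $Ch$, and $B$ commutes with convolution. Moreover, $b$ is constant on each cell. Thus $\varrho_h*(b\circ\Psi_h)=b$, except at points having a coordinate within $6h$ of a cell wall. These points have total measure at most $12dqh$. ∎

The next result is the key step: a polynomially small residual determines the first component.

**Proposition 3.1 (rigidity).** *Let $\rho=(30q^3)^{-2}$. If $z\in K$ and $\|Bz-b\|\le\rho$, then $\|z_1-\chi\|\le3\sqrt\delta$.*

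*Proof.* All integrals are over $\Omega$. We repeatedly use that $\int|Bz-b|\le\rho$.

*Step 1: position.* Fix $j$, and write $E_a=E_{j,a}$, $c_a=c_{j,a}$ and $E_a^*=\mathbf 1_{\{t_j=a\}}$. Test the second equation of (3.1) with $1$ and with $\frac12-x_j$, and test the third with $1$. Since $\int(\frac12-x_j)\partial_j\tau=\int\tau$ for $\tau\in H^1_0$, we obtain
$$
\Big|\int(E_a-E_a^*)\Big|\le\rho,\qquad \Big|\int(\tfrac12-x_j)(E_a-E_a^*)\Big|\le\tfrac32\rho. \tag{3.5}
$$
Consider the nonnegative functions
$$
Q_a=(x_j-c_a)^2-\min_{a'}(x_j-c_{a'})^2=H+2c_a(\tfrac12-x_j)+c_a^2-c_a ,
$$
where $H=x_j^2-\min_{a'}(x_j-c_{a'})^2$ does not depend on $a$, and $|H|\le1$. We have $Q_aE_a^*=0$. By (3.5) and the first equation of (3.1),
$$
\sum_a\int Q_aE_a=\sum_a\int Q_a(E_a-E_a^*)\le\rho+q\big(3\rho+\tfrac14\rho\big)\le4q\rho .
$$

Let $Z$ be the set where $x_j$ lies within $\sqrt\rho$ of a multiple of $1/q_j$. Outside $Z$ we have $Q_a\ge2\sqrt\rho/q$ for all $a\ne t_j(x)$. Also, $|Z|\le2q\sqrt\rho$. Since $E_a\ge0$,
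$$
\int_{\Omega\setminus Z}\sum_{a\ne t_j(x)}E_a\le2q^2\sqrt\rho,\qquad \int_Z\sum_aE_a\le2q\sqrt\rho+\rho .
$$
Using the first equation of (3.1) once more, we conclude that
$$
\int\big(1-E_{j,t_j(x)}(x)\big)\,dx\le2q^2\sqrt\rho+2q\sqrt\rho+2\rho\le3q^2\sqrt\rho. \tag{3.6}
$$

*Step 2: the honest prover.* Put $T_k=\int V_{k,P_k(x)}(x)\,dx$. By (3.4), $T_0\ge1-\rho$.

At each point $x$, select the equations (3.2) and (3.3) with
$$
\pi=\pi_k^{t(x)},\qquad y=t_{S_k}(x).
$$
For this choice, $\Gamma_k(y,\pi)=P_k(x)$ and $\pi(y_{i_k})=P_{k-1}(x)$. Each selected residual is bounded pointwise by $|Bz-b|$.

For every $\pi$, the set $\{x:\pi_k^{t(x)}=\pi\}$ consists of full segments in the direction $x_{i_k}$. Because $\sigma_{k,\pi}\in H^1_0$, the integral of $\partial_{i_k}\sigma_{k,\pi}$ over this set is zero. Integrating the selected equations, and using $W\ge0$, $|S_k|\le4$ and (3.6), we get
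$$
T_k\ge T_{k-1}-24q^2\sqrt\rho-2\rho\ge T_{k-1}-25q^2\sqrt\rho .
$$
Therefore $T_\ell\ge1-\rho-\frac{5\ell}{6q}$.

*Step 3: the output.* Let $r$ be the residual of the last equation in (3.4), and let $F(x)=V_{\ell,1-\chi(x)}(x)$. Then
$$
\int F\le1+\delta+\rho-T_\ell\le\tfrac32\delta,\qquad 0\le F\le2+|r| .
$$
It follows that $\|F\|^2\le3\delta+\rho\|F\|$, so $\|F\|\le\sqrt{3\delta}+\rho$. Finally, $|V_{\ell,1}-\chi|\le F+\delta+|r|$ pointwise. Hence
$$
\|z_1-\chi\|\le\sqrt{3\delta}+\delta+2\rho\le3\sqrt\delta . \qquad ∎
$$

### 3.3. The least-squares energy

We now turn the system into a problem of the form (2.2). Let $\mathbf e_1$ be the first unit vector of $\mathbb R^m$.

**Proposition 3.2 (realization of chains).** *For a chain with $q\ge2\ell$, there are data satisfying (2.1), with $m$ and $\kappa$ polynomial, such that*
$$
\|u_0-\chi\mathbf e_1\|\le5\sqrt{\ell/q},\qquad \|\tilde u_0\|\le5\sqrt{\ell/q}.
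$$
*The matrix $A$ is constant, and $f(x)=\mathsf f(P_0(x))$ for a table $\mathsf f\colon\mathbb F\to\mathbb Q^m$. Both $A$ and $\mathsf f$ are rational, do not depend on $P_0$, and are computable from the rules in polynomial time.*

*Proof.* Let $\mu=\rho^2/2$, and consider
$$
\mathcal E(z)=\|Bz-b\|^2+\mu\|z_1\|^2+\nu\|Dz\|^2 .
$$
By Lemma 3.3, we can choose first $h$ and then $\nu\le1$, both reciprocals of polynomial integers, so that
$$
\|Bz^h-b\|^2+\nu\|Dz^h\|^2\le\mu/q^2\qquad\text{for }z\in\{z^*,z^\circ\}.
$$

The smoothing of $z^*$ belongs to $K$, and its first component lies in $[0,1]$. Hence $\min_K\mathcal E\le2\mu=\rho^2$. By Proposition 3.1, the constrained minimizer satisfies $\|z_1-\chi\|\le3\sqrt\delta$.

The smoothing of $z^\circ$ has first component zero. Hence the unconstrained minimum is at most $\mu/q^2$, and the unconstrained minimizer satisfies $\|z_1\|\le1/q$. Both minimizers satisfy $\|z\|\le\nu^{-1/2}\le1/\nu$.

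Substitute $z=Mv$, with $M=\operatorname{diag}(1,q/\nu,\dots,q/\nu)$. This preserves $K$. For both minimizers, $(v_2,\dots,v_m)$ then has norm at most $1/q$, and the two estimates follow.

Finally, $\mathcal E(Mv)/(2\nu)$ equals $I(v)$ up to an additive constant, where
$$
ADv\cdot Dv=\nu^{-1}\big(|BMv|^2+\mu v_1^2\big)+|DMv|^2,\qquad f=\nu^{-1}MB_0^{\mathsf T}b .
$$
Here we used that $(b,B_1Mv)=0$ for $v\in H^1_0$, by (P2). Clearly $A\ge\mathrm{Id}$, and $|A|$ and $|f|$ are polynomial. ∎

For a formula $\Phi$ with $n$ free variables, set $\chi_\Phi(x)=\Phi(\lfloor2x_1\rfloor,\dots,\lfloor2x_n\rfloor)$.

**Theorem 3.1 (universality).** *Let $\Phi$ be a formula with $n$ free variables, and let $0<\varepsilon<1$. In time polynomial in $|\Phi|/\varepsilon$, one can compute rational constant data, with $d>n$ and with $d,m,\kappa$ polynomial in $|\Phi|/\varepsilon$, such that*
$$
\|u_0-\chi_\Phi\mathbf e_1\|\le\varepsilon,\qquad \|\tilde u_0\|\le\varepsilon .
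$$

*Proof.* Apply Lemma 3.1 and Proposition 3.2 with the least prime $q\ge25\ell/\varepsilon^2$. The load is constant because $P_0\equiv1$. ∎

## 4. Complexity analysis

### 4.1. Networks and circuits

A *network of size* $s$ is a feedforward network, of any depth and connectivity, with at most $s$ real parameters, each of modulus at most $2^s$. Its activations come from a fixed finite family that contains ReLU. We require them to be Lipschitz and computable to $p$ binary digits in time polynomial in $p$ and the length of the argument. SoftPlus and tanh are examples.

In the lower bounds of this section we also admit the constrained ansatz of [2]. That is, each output $v$ may be replaced by $\operatorname{dist}(x,\partial\Omega)\,a(v)$, with $a(t)=\max\{t,0\}$ or $a(t)=t^2$.

Recall that P/poly is the class of languages decided by Boolean circuits of polynomial size. It is widely believed that $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. We use two classical facts.

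**Theorem 4.1 (known results).**

*(a) If $L\in\mathrm{PSPACE}$, there are formulas $\Phi_n$, with $n$ free variables and length polynomial in $n$, that define $L\cap\{0,1\}^n$. Deciding the truth of a formula without free variables is PSPACE-complete.*

*(b) Assume $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, and let $\gamma>0$. There is $L\in\mathrm{PSPACE}$ with the following property. For every polynomial $p$, there are infinitely many $n$ for which no circuit of size $p(n)$ agrees with $L$ on a fraction $\frac12+\gamma$ of $\{0,1\}^n$.*

Part (a) is due to Stockmeyer and Meyer [25], see also [3, Chapter 4]. Part (b) is the usual reduction from the worst case to the average case. It combines the self-correction of multilinear extensions [4] with Yao's XOR lemma [10], both of which preserve PSPACE. See also [26].

**Lemma 4.1 (from networks to circuits).** *Suppose that an output $v$ of a network of size $s$ satisfies $\|v-\chi_\Phi\|\le\frac12-\gamma$. Then a circuit of size polynomial in $s,d,1/\gamma$ agrees with $\Phi$ on at least a fraction $\frac12+\frac\gamma2$ of its inputs.*

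*Proof.* Let $\bar v$ be $v$ truncated to $[0,1]$. Draw $x\in\Omega$ and $U\in(0,1)$ uniformly and independently. The bit $\mathbf 1_{\{U<\bar v(x)\}}$ differs from $\chi_\Phi(x)$ with probability $\|\bar v-\chi_\Phi\|_{L^1}\le\frac12-\gamma$.

All intermediate values of the network are at most $2^{\mathrm{poly}(s,d)}$. The same holds for the sensitivity of the output to the input, the parameters and the intermediate values. We may therefore round these quantities and $U$ to polynomially many digits, changing the probability by at most $\gamma/2$.

The result is a circuit of polynomial size acting on random bits. Treat the leading digits of $x_1,\dots,x_n$ as its input, and fix the remaining random bits by averaging. ∎

### 4.2. An upper bound in polynomial space

**Proposition 4.1 (polynomial space).** *Given rational constant data and $0<\varepsilon<1$, there is a function $v$ with $\|v-u_0\|\le\varepsilon$ that is constant on the cubes of a uniform grid of mesh size $h$, where $1/h$ is polynomial in $d,\kappa,1/\varepsilon$. The value of $v$ on a given cube is computable in space polynomial in $\kappa$, $1/\varepsilon$ and the length of the data.*

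*Proof.* In this proof, $C$ denotes quantities polynomial in $d$ and $\kappa$. All functions are extended by zero, and energies are integrated over $\mathbb R^d$.

Let $1/r\ge8$ be an integer, and put $h=r^3$. Define $D_h$ and $I_h$ by replacing derivatives with forward difference quotients of step $h$. Let $K_h$ be the set of nonnegative grid functions supported in $[r,1-r]^d$, and let $u_h$ minimize $I_h$ over $K_h$. From $I_h(u_h)\le0$ we get $\|D_hu_h\|\le2\kappa$.

We use three observations.

1. The functionals $I$ and $I_h$ are convex and translation invariant, so mollification does not increase them.
2. Averaging over grid cubes commutes with $D_h$, so it does not increase $I_h$.
3. Let $w=\varrho_r*v$, where $\|Dv\|\le2\kappa$ or $\|D_hv\|\le2\kappa$. Then $\|Dw-D_hw\|\le h\sum_j\|\partial_j^2w\|\le Chr^{-2}=Cr$. Consequently, $|I(w)-I_h(w)|\le Cr$.

A change of variables and Lemma 2.1 show that $\|D(u_0\circ\Psi_r)\|\le2\kappa$ and $I(u_0\circ\Psi_r)\le I(u_0)+Cr$. The grid average of $\varrho_r*(u_0\circ\Psi_r)$ belongs to $K_h$. The three observations thus give $I_h(u_h)\le I(u_0)+Cr$.

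Conversely, $w=\varrho_r*u_h$ belongs to $K$, and
$$
I(w)\le I_h(u_h)+Cr\le I(u_0)+Cr .
$$
By Lemma 2.1, $\|w-u_0\|\le C\sqrt r$. Translating $u_h$ by at most $r$ in one coordinate changes it by at most $r\|D_hu_h\|$ in $L^2$, so $\|w-u_h\|\le Cr$. We can therefore choose $1/r$ polynomial so that $\|u_h-u_0\|\le\varepsilon/2$.

The Hessian of $I_h$ has its spectrum in $[1,\Lambda]$, with $\Lambda=\kappa(1+4d/h^2)$. We may assume that $\kappa$ is an integer. On the cubes contained in $[r,1-r]^d$, consider the projected gradient iteration
$$
v^0=0,\qquad v^{k+1}=\big(v^k-\Lambda^{-1}(D_h^*AD_hv^k-f)\big)_+ .
$$
It satisfies $\|v^k-u_h\|\le2\kappa(1-1/\Lambda)^k$, so polynomially many steps reach accuracy $\varepsilon/2$.

The value of $v^{k+1}$ on a cube depends on the values of $v^k$ on $O(d^2)$ cubes. These values are at most $4\kappa h^{-d/2}$, and their common denominator grows by a fixed factor at each step. They thus have polynomially many digits. A depth-first evaluation of the recursion uses polynomial space. ∎

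**Corollary 4.1 (completeness).** *Given rational constant data, with $\kappa$ written in unary, approximating $\int_\Omega u_{0,1}$ within $1/4$ is possible in polynomial space and is PSPACE-hard.*

*Proof.* For the upper bound, sum the values from Proposition 4.1 over all cubes. For hardness, apply Theorem 3.1 with $n=0$ and $\varepsilon=1/8$, and use Theorem 4.1(a). ∎

### 4.3. Size of the networks

**Theorem 4.2 (network size).**

*(a) If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, there is a polynomial $p$ with the following property. For all constant data satisfying (2.1) and all $0<\varepsilon<1$, some ReLU network $v$ of size $p(d,m,\kappa,1/\varepsilon)$ satisfies $\|v-u_0\|\le\varepsilon$.*

*(b) If $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ and $0<\gamma<\frac12$, there is a sequence of constant data with the following properties. We have $d_n>n$, the numbers $d_n,m_n,\kappa_n$ are polynomially bounded in $n$, and $\|u_0\|\le2$. For every polynomial $p$, there are infinitely many $n$ for which all networks $v$ of size at most $p(d_n)$ satisfy*
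$$
\|v-u_0\|\ge\tfrac12-\gamma .
$$

*Proof.* (a) By Lemma 2.1, we may round the data to rationals of polynomial length. We add a small multiple of the identity to preserve $A\ge\mathrm{Id}$, and double $\kappa$. Take the grid function from Proposition 4.1, with a smaller $\varepsilon$, and round its values to polynomially many digits. By hypothesis, a circuit of polynomial size computes these digits from the bits $\mathbf 1_{\{x_j>ah\}}$, where $1\le j\le d$ and $0\le a<1/h$.

Replace each of these bits by a ReLU ramp of width $\beta$. Simulate the gates by $1-y$ and $(y+y'-1)_+$, which keep all values in $[0,1]$. Combine the output digits linearly. The resulting network is bounded by $2^{\mathrm{poly}}$, and it equals the grid function outside a set of measure $d\beta/h$. It suffices to take $\beta=2^{-\mathrm{poly}}$.

(b) Let $L$ be given by Theorem 4.1(b) with $\gamma/4$ in place of $\gamma$. Apply Theorem 3.1 to the corresponding formulas $\Phi_n$, with $\varepsilon=\gamma/2$. If $\|v-u_0\|<\frac12-\gamma$, then $\|v_1-\chi_{\Phi_n}\|\le\frac12-\frac\gamma2$. Lemma 4.1 gives a circuit of size polynomial in $n$ and in the size of $v$ that agrees with $L$ on a fraction $\frac12+\frac\gamma4$ of $\{0,1\}^n$. By the choice of $L$, for each polynomial size bound this is impossible for infinitely many $n$. ∎

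In part (b), the constant function $\frac12\mathbf e_1$ already has error at most $\frac12+\gamma$. For these data, networks of polynomial size do essentially no better than a constant.

**Corollary 4.2 (the loss stays large).** *Assume $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, and take the data of Theorem 4.2(b) with $\gamma=1/40$. For every polynomial $p$, there are infinitely many $n$ for which*
$$
\mathcal J(v,\phi,\lambda)\ge\tfrac19\qquad\text{and}\qquad I(v)-I(u_0)\ge\tfrac19
$$
*hold for every admissible triple in which $v$ is a network of size at most $p(d_n)$.*

*Proof.* Combine Theorem 4.2(b) with Proposition 2.1 and Lemma 2.1, noting that $\frac12(\frac{19}{40})^2>\frac19$. ∎

The corollary places no restriction on $\phi$ or $\lambda$, and it concerns the exact loss. It therefore applies to every choice of optimizer, quadrature rule and multiplier architecture, including the step activations of [2].

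### 4.4. Number of collocation points

The next result needs no complexity assumption. An algorithm knows $A$, may evaluate $f$ at adaptively chosen random points, and may perform arbitrary computations.

**Theorem 4.3 (collocation points).** *For every $d$, there are $m$ and $\kappa$ polynomial in $d$, a constant matrix $A$, and a family of smooth loads, all satisfying (2.1) and $|\nabla f|\le\kappa$, with the following property. Suppose that, for every load in the family, a randomized algorithm returns $\int_\Omega u_{0,1}$ within $1/4$ with probability at least $2/3$. Then it uses at least $2^d$ evaluations of $f$ in the worst case.*

*For the problem without obstacle, $\lceil48\kappa^2\rceil$ evaluations suffice for all loads with $|f|\le\kappa$.*

*Proof.* Let $\ell=d+1$, and let $q$ be the least prime with $q\ge1600\ell$. Take $X=\mathbb F^d$, and let $P_0$ be any polynomial of degree at most two in each variable.

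For $k\le d$, use $i_k=k$ and the rule $\pi(0)+\pi(1)$. Then $P_d$ is the constant
$$
\Sigma(P_0)=\sum_{t\in\{0,1\}^d}P_0(t)\in\mathbb F .
$$
In the last step, take $i_\ell=1$ and let the rule be the parity of the integer $\pi(0)\in\{0,\dots,q-1\}$. Proposition 3.2 gives a matrix $A$ independent of $P_0$, and loads $\mathsf f(P_0(x))$, for which $\int u_{0,1}$ is within $1/8$ of the parity of $\Sigma(P_0)$.

Multiply these loads by a fixed smooth product cutoff that vanishes near the cell walls and changes them by at most $1/16$ in $L^2$. Its gradient can be taken polynomially bounded, and we enlarge $\kappa$ accordingly. By Lemma 2.1, the mean of $u_{0,1}$ is now within $3/16$ of the parity. A successful algorithm thus determines the parity. Each evaluation of the load reveals at most one value of $P_0$.

Choose $P_0$ uniformly at random, and fix the internal randomness of the algorithm. Suppose that it sees fewer than $2^d$ values. Conditionally on these, $P_0$ is uniform on a coset of the space $\mathcal N$ of polynomials, of degree at most two in each variable, that vanish at the queried points.

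We argue as in [16]. Multilinear polynomials form a space of dimension $2^d$, so $\mathcal N$ contains a nonzero multilinear polynomial $Q$. It is nonzero at some $t^*\in\{0,1\}^d$. Multiply $Q$ by the multilinear polynomial that equals $1$ at $t^*$ and $0$ at the other Boolean points. The product belongs to $\mathcal N$, and $\Sigma$ maps it to $Q(t^*)\ne0$.

Hence $\Sigma(P_0)$ is conditionally uniform on $\mathbb F$. Its parity can be guessed with probability at most $(q+1)/(2q)<2/3$, which proves the lower bound.

Without the obstacle, $\int\tilde u_{0,1}=(f,w)$, where $w$ is the unconstrained solution for the load $\mathbf e_1$. This function depends only on $A$, and $\|w\|\le1$. Monte Carlo integration with $N$ points has variance at most $\kappa^2/N$, and Chebyshev's inequality completes the proof. ∎

In particular, a method that sees the load at fewer than $2^d$ collocation points cannot guarantee an $L^2$ error of $1/4$ with probability $2/3$ on this family. This is so although every solution in the family is within $3/16$ of one of the two constants $0$ and $\mathbf e_1$.

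## 5. Two examples with few components

The preceding instances have polynomially many components. We now store these components along two additional coordinates $(\xi,\eta)\in(0,1)^2$, at the price of variable coefficients. We consider two problems on $\Omega'=(0,1)^{d+2}$, with data satisfying (2.1).

**Example 5.1 (two components).** Minimize $I$ over the pairs $(v,w)\in H^1_0(\Omega';\mathbb R^2)$ with $v\ge0$. The second component is unconstrained.

**Example 5.2 (a clamped plate).** Minimize $\frac12(AD^2v,D^2v)-(f,v)$ over the scalar functions $v\in H^2_0(\Omega')$ with $v\ge0$, where $D^2v=(v,\nabla v,\nabla^2v)$.

In both examples, $v_0$ denotes the function $v$ at the minimum.

**Theorem 5.1 (two components and plates).** *Let $\Phi$ be a formula and $0<\varepsilon<1$. For each of the two examples, there are $d$ and $\kappa$ polynomial in $|\Phi|/\varepsilon$, data $A,f$, and a weight $0\le\omega(\xi,\eta)\le\kappa$ such that*
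$$
\Big\|\iint\omega(\xi,\eta)\,v_0(\cdot,\xi,\eta)\,d\xi\,d\eta-\chi_\Phi\Big\|_{L^2((0,1)^d)}\le\varepsilon .
$$
*The data are smooth, depend only on $(\xi,\eta)$, and have first derivatives bounded by $\kappa$.*

*Consequently, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no bound polynomial in $d$ and $\kappa$ holds for the size of networks that approximate $v_0$ within $1/(8\kappa)$ in $L^2$ for all data of this kind.*

*Proof.* Take the chain of Lemma 3.1, with the least prime $q\ge25\ell/\varepsilon^2$. Let $Bz=b$ be its system, with $m$ unknowns and $R$ equations. The vector $b$ is constant. Write $(Bz)_j=\sum_iB_{ji}z_i$, where each $B_{ji}$ is a scalar operator in $x$ of order at most one.

By rescaling a fixed bump, choose smooth nonnegative functions $\alpha_1(\xi),\dots,\alpha_m(\xi)$ and $\beta_1(\eta),\dots,\beta_R(\eta)$. Each family has disjoint supports in $(\frac13,\frac23)$, each function has unit $L^2$ norm, and derivatives up to order three are polynomially bounded.

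Fix two smooth nonnegative cutoffs. The function $\vartheta(\eta)$ equals $1$ on $[\frac13,\frac23]$ and is supported in $[\frac14,\frac34]$. The function $\theta(\eta)$ equals $1$ on $[\frac14,\frac34]$ and has compact support in $(0,1)$. Define
$$
\mathcal Gv=\sum_{i,j}\alpha_i\beta_jB_{ji}v,\qquad \hat b=\alpha_1^2\sum_j\beta_jb_j,\qquad
\mathcal R(v,w)=\|\vartheta\,\partial_\eta v\|^2+\|\mathcal Gv-\partial_\xi w-\hat b\|^2 .
$$

*Step 1: small residuals determine the output.* Let $v,w\in H^1_0(\Omega')$, with $v\ge0$ and $\mathcal R(v,w)\le r^2$. Define
$$
z_i^j=\iint\alpha_i\beta_j^2\,v\,d\xi\,d\eta .
$$
These functions of $x$ are nonnegative and belong to $H^1_0(\Omega)$.

Multiply the second residual by $\beta_j$ and integrate in $(\xi,\eta)$. The term $\partial_\xi w$ drops out, and we obtain
$$
\Big\|\sum_iB_{ji}z_i^j-b_j\Big\|\le r .
$$
The first residual gives $\|z_i^j-z_i^{j'}\|\le r$ for all $i,j,j'$.

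Set $z_i=z_i^{j(i)}$, where $j(i)$ is the equation in which the $i$-th unknown is differentiated, or $j(i)=1$ if there is none. This is well defined by (P3). For $j\ne j(i)$, the operator $B_{ji}$ has order zero. Hence $\|Bz-b\|\le Cr$, with $C$ polynomial.

Fix $r=\rho/C$. Proposition 3.1 yields $\|z_1-\chi_\Phi\|\le\varepsilon$. This is the desired estimate for $v$, with $\omega=\alpha_1\beta_1^2$.

*Step 2: small residuals are attained.* Let $z^h$ be the smoothing of $z^*$, and put
$$
v^h=\theta\sum_i\alpha_iz_i^h,\qquad w^h=\int_0^\xi\Big(\mathcal Gv^h-\alpha_1^2\sum_j\beta_j(Bz^h)_j\Big)\,d\xi' .
$$
We have $\mathcal Gv^h=\sum_{i,j}\alpha_i^2\beta_jB_{ji}z_i^h$, so the integrand has mean zero in $\xi$. Thus $v^h$ and $w^h$ are smooth and compactly supported in $\Omega'$, and $v^h\ge0$. Furthermore,
$$
\vartheta\,\partial_\eta v^h=0,\qquad \mathcal Gv^h-\partial_\xi w^h-\hat b=\alpha_1^2\sum_j\beta_j(Bz^h-b)_j .
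$$
By Lemma 3.3, we can take $1/h$ polynomial so that $\mathcal R(v^h,w^h)\le r^2/4$.

*Step 3: the energies.* For Example 5.1, use
$$
\mathcal R(v,w)+\nu\|D(v,w)\|^2,
$$
with $1/\nu$ polynomial and so large that the value at $(v^h,w^h)$ is at most $r^2$. Step 1 then applies to the minimizer.

For Example 5.2, use
$$
\mathcal R(v,\Lambda\vartheta\,\partial_\eta v)+\nu\|D^2v\|^2 .
$$
To build a competitor, let $U=\int_0^\eta w^h\,d\eta'$. Choose a smooth function $Y(x,\xi)\ge|U|$, compactly supported in $(0,1)^{d+1}$, with polynomially bounded $C^2$ norm. The function
$$
v=v^h+\Lambda^{-1}\theta\,(U+Y)
$$
is nonnegative, belongs to $H^2_0(\Omega')$, and satisfies $\Lambda\vartheta\,\partial_\eta v=w^h$. Its two residuals differ from those of $(v^h,w^h)$ by at most a polynomial quantity divided by $\Lambda$. Choosing first $\Lambda$ and then $1/\nu$ polynomial and large enough, its energy is at most $r^2$. Step 1 again applies to the minimizer.

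In both cases, divide the energy by $2\nu$ and integrate its linear part by parts. This gives data of the stated form.

*Step 4: network size.* Take $\varepsilon=1/8$, and suppose that a network $v$ satisfies $\|v-v_0\|\le1/(8\kappa)$. Then $\bar v=\iint\omega v\,d\xi\,d\eta$ is within $1/4$ of $\chi_\Phi$. Also $\|v\|\le\kappa+1$, by the argument of Lemma 2.1.

For $N$ independent uniform points $(\xi_k,\eta_k)$, the function
$$
\frac1N\sum_{k=1}^N\omega(\xi_k,\eta_k)\,v(\cdot,\xi_k,\eta_k)
$$
approximates $\bar v$ with mean squared error at most $\kappa^2(\kappa+1)^2/N$. For a polynomial $N$, some choice of points therefore gives a network within $3/8$ of $\chi_\Phi$. If $v$ always had polynomial size, Lemma 4.1 and Theorem 4.1 would imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. ∎
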